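\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Tc}{T_{\mathrm{con}}}
\newcommand{\us}{\underline{\sigma}}

\title{Fixed-time Control of Weakly Actuated Lossless Systems:\\
When a Quadratic Program Is Optimal among Continuous Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shortest deadline that a continuous controller can guarantee for a control-affine system whose drift conserves a function. The safe and goal sets are sublevel sets of this function, and the input bound $\eps$ tends to zero. First, we show that every continuous controller, whatever its gain or memory, leaves a trajectory next to each branch of hyperbolic closed orbits of the drift. Then, we show that if the inputs can change the conserved function along every orbit, the fixed-time Quadratic Program (QP) of Garg, Arabi and Panagou meets the deadline $(\Theta_1+o(1))/\eps$, with $\Theta_1$ given by the slowest invariant measures. When hyperbolic branches approximate these measures, no continuous controller improves on $\Theta_1$. This covers free motion on compact manifolds of negative curvature, and $\mathcal C^1$-generic homogeneous norm-preserving drifts with a constant input matrix. If instead the undamped orbits form finitely many branches of hyperbolic equilibria, one of them slowest at every level, and a frequency condition holds, then the optimal deadline is $(\Theta_2+o(1))/\eps^2$. The QP attains it with a corrected goal function and a large linear weight. For an asymmetric rigid body with torques only about its major and minor axes, we find $\Theta_2$ in closed form, while a switching controller needs only time $O(1/\eps)$.
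\end{abstract}

\section{Introduction}
A spacecraft that must shed its angular momentum by a given time, without exceeding a limit on the way, faces a spatiotemporal specification. Quadratic Programs (QPs) built from Control Lyapunov Functions (CLFs) and control barrier functions are a standard way to enforce such specifications \cite{ames}. Garg, Arabi and Panagou \cite{garg} propose a QP that handles safety, a user-defined deadline and input bounds together, and study its feasibility and continuity. For scalar systems, they show that their estimate of the Fixed-Time Domain of Attraction (FxT-DoA) grows with the deadline and with the input bound. In general, their deadline is guaranteed provided that an optimal slack variable turns out to be non-positive everywhere.

Two questions remain. Which deadlines does the QP actually meet? And when it misses one, could a better continuous controller have met it? Recent work gives further sufficient conditions for meeting a deadline with bounded inputs \cite{gadginmath,li,xie}. Converse theorems \cite{mestres} address the existence of certificates, and inverse optimality \cite{freeman} shows that pointwise minimizers are optimal for some cost. These results do not identify the shortest deadline.

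The minimum-time function does not identify it either. Discontinuous feedback can approach the minimum time \cite{ancona}, but continuous feedback is subject to obstructions. The classical ones \cite{brockett,sontag,kvalheim} show that certain tasks are impossible, and give no time for the tasks that are possible.

In this paper, we answer both questions for classes of lossless systems with weak actuators. The drift conserves a function $h$, the safe and goal sets are sublevel sets of $h$, and the input bound $\eps$ tends to zero. The contributions are the following.
\begin{itemize}
\item If the inputs can change $h$ along every drift orbit, the QP of \cite{garg}, with any fixed weights, meets the deadline $(\Theta_1+o(1))/\eps$, where $\Theta_1$ is explicit. Every branch of hyperbolic closed orbits gives a lower bound of the same form for \emph{all} continuous controllers (Theorem~\ref{th:first}).
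\item The bounds coincide for self-similar systems whose drift on a level set is Axiom~A or $\mathcal C^1$-generic. Without self-similarity, such a drift on the boundary of the goal makes their ratio tend to one as the initial level approaches the goal (Theorem~\ref{th:tight}). In these cases memory, prediction and high gain do not improve on the QP, as long as the controller is continuous.
\item If the orbits along which $h$ cannot be changed form finitely many branches of hyperbolic equilibria, continuous controllers need time of order at least $\eps^{-2}$. Under a frequency condition, and if one branch is slowest at every level, we find the exact constant and attain it with the QP and a corrected goal function (Theorem~\ref{th:second}). For a rigid body with two torques this raises the order of the deadline from $\eps^{-1}$ to $\eps^{-2}$ (Theorem~\ref{th:body}).
\end{itemize}

Several ingredients come from earlier work. Damping a conserved function is the method of Jurdjevic and Quinn \cite{jq}, and correcting that function to a CLF appears in \cite{fp}. Averaging of control systems is developed in \cite{ag,bp}, and minimum-time damping of a weakly actuated pendulum in \cite{ovseevich}. Minimal averages over invariant measures belong to ergodic optimization \cite{jenkinson}, and enter the decay rate of damped waves \cite{lebeau}. Our trapping lemma is a control version of the Wa\.zewski principle \cite{conley} and of inverse shadowing \cite{pilyugin,kp}, proved in the manner of covering relations \cite{zg}. The frequency condition is akin to the test in \cite{bfg}. The new results are the matching upper and lower bounds. They solve, to leading order, the worst-case minimum-time problem over continuous controllers, including cases where its value is much larger than the open-loop one.

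\noindent\textbf{Organization}: Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:trap} describes the obstruction to continuous control. Section~\ref{sec:main} contains the main results, Section~\ref{sec:case} treats the rigid body, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:problem}
We write $\|\cdot\|$ for the Euclidean norm and $L_fh$, $L_gh$ for Lie derivatives. The letter $M$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, do not depend on $\eps$, on the deadline or on the trajectory. We use $1/0=\infty$. Consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad u\in\eps U,
\end{equation}
where $U\subset\R^m$ is a compact convex polytope with $0$ in its interior. A trajectory is \emph{admissible} if it is generated by a measurable input with values in $\eps U$.

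\begin{Assumption}\label{as:1}
The maps $f,g$ are $\mathcal C^1$ on an open set $X\subset\R^n$. There is a smooth proper map $h$ from $X$ onto an open interval $I\supset[a,b]$, without critical points, such that $L_fh=0$.
\end{Assumption}

Assumption~\ref{as:1} is in force throughout. The levels $\Sigma_s=\{h=s\}$ are compact and invariant under the flow $\Phi_t$ of $f$. The goal set is $S_G=\{h\le a\}$ and the safe set is $S_S=\{h\le b\}$. For $c\in(a,b)$, the initial set is $D_c=\{a\le h\le c\}$. The results also hold when $X$ is a manifold: embed it in a Euclidean space, and project differences of nearby points onto its tangent spaces in the proofs.

\begin{Definition}[\textbf{Deadline}]
A controller \emph{meets the deadline} $T$ if every closed-loop solution starting in $D_c$ reaches $S_G$ by time $T$ and stays in $S_S$ until then.
\end{Definition}

In other words, the FxT-DoA with time $T$ contains $D_c$. After arrival, the zero input keeps the state in $S_G$.

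\begin{Definition}[\textbf{Continuous controller}]
A \emph{continuous controller} on $[0,T]$ is one of the following.
\begin{itemize}
\item[i)] A \emph{plan}, that is, a continuous map from $D_c$ to $L^1([0,T];\eps U)$ that assigns an input to each initial state.
\item[ii)] A feedback $k:[0,T]\times X\to\eps U$ whose closed-loop solutions are taken to be all solutions of $\dot x\in f(x)+g(x)\mathcal K(t,x)$. Here $\mathcal K(t,x)=\bigcap_{r>0}\overline{\mathrm{co}}\,k(B_r(t,x))$, and $B_r$ is the ball of radius $r$.
\end{itemize}
\end{Definition}

Type i) includes every dynamic or predictive controller whose input depends continuously on the initial state. Type ii) includes all continuous feedback laws, with or without unique solutions. It also includes discontinuous laws when these are judged by all their Krasovskii solutions. Switching logic is not included.

Let $\Tc(\eps)$ be the infimum of the deadlines met by continuous controllers. Let $T_{\min}(\eps)\le\Tc(\eps)$ be the same infimum when the input may depend arbitrarily on the initial state.

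\begin{Problem}
Determine $\Tc(\eps)$ to leading order as $\eps\to0$, and find a controller that attains it.
\end{Problem}

\section{Preliminaries}\label{sec:prelim}
\subsection{Averages along the drift}
The fastest possible rate of decrease of $h$ at $x$ is $\eps\sigma(x)$, where
\[
\sigma(x)=\max_{w\in U}\,\bigl(-L_gh(x)w\bigr)\ge0 .
\]
Its smallest average on a level is
\[
\us(s)=\min\Bigl\{\int\sigma\,d\nu\ \Big|\ \nu\text{ is a $\Phi_t$-invariant probability measure on }\Sigma_s\Bigr\}.
\]
Weak limits of invariant measures are invariant, so the minimum exists and $\us$ is lower semicontinuous. By ergodic decomposition, some ergodic measure attains it. Define the \emph{undamped set}
\[
Z=\{x\in X\mid L_gh(\Phi_tx)=0\ \text{ for all }t\in\R\}.
\]
Since $0$ is interior to $U$, the function $\sigma$ vanishes exactly where $L_gh$ does. Hence $\us(s)>0$ if and only if $Z\cap\Sigma_s=\emptyset$, which is the Jurdjevic--Quinn condition on $\Sigma_s$.

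\begin{Lemma}\label{lem:avg}
If $\beta$ is continuous and $\beta<\us$ on $[a,c]$, then there are $L,\kappa>0$ such that
$\frac1L\int_0^L\sigma(\Phi_tx)\,dt\ge\beta(h(x))+\kappa$ for all $x\in D_c$.
\end{Lemma}
\begin{proof}
Let $2\kappa=\min_{[a,c]}(\us-\beta)>0$. If the claim fails for every $L$, take violating orbit segments with $L\to\infty$ and with levels tending to some $s$. Their time averages have a weak limit point $\nu$, which is an invariant measure on $\Sigma_s$. It satisfies $\int\sigma\,d\nu\le\beta(s)+\kappa<\us(s)$, a contradiction.
\end{proof}

\subsection{Hyperbolic branches}
A \emph{closed orbit} is an equilibrium or a periodic orbit of $f$. It is called \emph{hyperbolic} if it is hyperbolic for the restriction of $f$ to its level set. It may be attracting, repelling or a saddle.

\begin{Definition}[\textbf{Branch}]
A \emph{hyperbolic branch} is a connected $\mathcal C^1$ submanifold $\Gamma\subset X$ such that $h:\Gamma\to I$ is a proper submersion and each $\Gamma\cap\Sigma_s$ is a hyperbolic closed orbit. We write $\sigma_\Gamma(s)$ for the time average of $\sigma$ on this orbit.
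\end{Definition}

The function $\sigma_\Gamma$ is continuous and $\sigma_\Gamma\ge\us$. Along $\Gamma$ there is a continuous $D\Phi_t$-invariant splitting $\R^n=T\Gamma\oplus E^-\oplus E^+$. The stable and unstable spaces $E^-$ and $E^+$ are contracted and expanded exponentially, uniformly over compact subintervals of $I$. Fix a $\mathcal C^1$ retraction $P$ of a neighborhood of $\Gamma$ onto $\Gamma$. For a branch of equilibria $e(s)$, take $P(x)=e(h(x))$.

\section{Continuous control under input constraints}\label{sec:trap}
\subsection{Motivating example}
Consider the local model $\dot y=y+u_1$, $\dot h=(\kappa+y^2)u_2$, with $|u_i|\le\eps$ and small $\kappa>0$. Every single state can be pushed away from $y=0$ in time $O(\log(1/\eps))$, after which $h$ can be decreased at a better rate. Now apply a plan to the initial segment $|y|\le2\eps$. At $|y|=2\eps$ the motion points outward for every input. Thus the states that exit to the left by time $T$, and those that exit to the right, form disjoint, relatively open, non-empty sets. These cannot cover a segment. Some trajectory therefore stays in $|y|\le2\eps$, where $h$ decreases at rate at most $\eps(\kappa+4\eps^2)$.

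\subsection{Trapping near a hyperbolic branch}
The next lemma extends this observation to any branch and any number of unstable directions.

\begin{Lemma}\label{lem:trap}
Let $\Gamma$ be a hyperbolic branch. There are $R,\delta_0>0$ such that the following hold for each $c'\in(a,c)$ and all sufficiently small $\eps$.
\begin{itemize}
\item[1)] For every $T$ and every continuous controller, there is an admissible trajectory on $[0,T]$ with $|h(x(0))-c'|\le R\eps$ and $\|x-P(x)\|\le R\eps$ throughout. It is a closed-loop solution for as long as $h$ stays in a fixed neighborhood of $[a,b]$.
\item[2)] If an admissible trajectory stays in $\{a\le h\le b\}$ and within distance $\delta_0$ of $\Gamma$ on $[t_1,t_2]$, then $\|x-P(x)\|\le R\eps$ on $[t_1+R\log\frac1\eps,\ t_2-R\log\frac1\eps]$.
\end{itemize}
\end{Lemma}

The proof is in Appendix~\ref{app:trap}. If the controller meets the deadline $T$, then the trajectory in 1) reaches $h=a$ by time $T$, with $h\le b$ until then.

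\section{Main results}\label{sec:main}
\subsection{QP formulation}
Let $V$ be a $\mathcal C^1$ goal function, and write $\dot V(v)=\partial_tV+L_fV+L_gV\,v$. Where $V>0$ and $h<b$, the input is the optimal $v^\star$ of
\begin{subequations}\label{eq:qp}
\begin{align}
\min_{v,\delta_1,\delta_2}\quad&\tfrac12v^THv+\tfrac12r_1\delta_1^2+\tfrac12r_2\delta_2^2+q\delta_1\\
\text{s.t.}\quad&v\in\eps U,\\
&\dot V(v)\le\delta_1V-\phi(V),\label{eq:clf}\\
&L_gh\,v\le-\delta_2(h-b),
\end{align}
\end{subequations}
and elsewhere it is zero. The weights are $H\succ0$ and $r_1,r_2,q>0$. For a user-defined time $T_{ud}$ and a fixed $\mu>1$,
\[
\phi(V)=\frac{\mu\pi}{2T_{ud}}\bigl(V^{1+1/\mu}+V^{1-1/\mu}\bigr).
\]
With $V=h-a$ and diagonal $H$, this is exactly the QP of \cite{garg} for the sets $S_G$ and $S_S$.

\begin{Lemma}\label{lem:qp}
The solution $v^\star$ is continuous on $\{V>0,\ h<b\}$, and $\dot V(v^\star)\le\dot V(0)$. Moreover, where $a\le h\le(b+c)/2$ and $0<V\le b-a$,
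\begin{equation}\label{eq:alt}
\dot V(v^\star)\le\min_{v\in\eps U}\dot V(v)+\frac{M\eps^2}{q}
\qquad\text{or}\qquad
\dot V(v^\star)\le-\frac{q}{2r_1}V-\phi(V).
\end{equation}
The constant $M$ does not depend on $q$ or on the choice of $V$.
\end{Lemma}
\begin{proof}
Minimizing over $\delta_2$ gives $v$ the cost
\[
\psi(v)=\tfrac12v^THv+\tfrac12r_2\bigl(\max\{0,L_gh\,v\}/(b-h)\bigr)^2 .
\]
After minimizing over $\delta_1$ too, one minimizes a strictly convex function of $v$, jointly continuous in $(t,x,v)$, over a fixed compact convex set. This gives continuity.

Let $\lambda\ge0$ be the multiplier of \eqref{eq:clf}. Then $r_1\delta_1^\star+q=\lambda V$, and $v^\star$ minimizes $\psi+\lambda\dot V$ on $\eps U$. If $\lambda=0$ then $v^\star=0$. Otherwise, comparison with $v=0$ gives $\dot V(v^\star)\le\dot V(0)$. If $\delta_1^\star\le-q/(2r_1)$, then \eqref{eq:clf} gives the second inequality in \eqref{eq:alt}. If not, then $\lambda\ge q/(2(b-a))$, and the first follows from $0\le\psi\le M\eps^2$.
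\end{proof}

\subsection{Relation of the FxT-DoA with the input bound and the deadline}
Define
\[
\Theta_1=\int_a^c\frac{ds}{\us(s)} .
\]

\begin{Theorem}\label{th:first}
Under Assumption~\ref{as:1}, the following hold.
\begin{itemize}
\item[1)] Suppose $\us>0$ on $[a,c]$. For any fixed weights and any $\eta>0$, there is $\eps_0>0$ such that the QP \eqref{eq:qp} with $V=h-a$ meets the deadline $T_{ud}$ whenever $\eps\le\eps_0$ and $\eps T_{ud}\ge\Theta_1+\eta$.
\item[2)] For every hyperbolic branch $\Gamma$,
\begin{equation}\label{eq:low1}
\liminf_{\eps\to0}\ \eps\Tc(\eps)\ge\int_a^c\frac{ds}{\sigma_\Gamma(s)} .
\end{equation}
\end{itemize}
In particular, if $\us>0$ on $[a,c]$ and the supremum over $\Gamma$ of the integrals in \eqref{eq:low1} is $\Theta_1$, then $\eps\Tc(\eps)\to\Theta_1$, and the QP is asymptotically optimal among continuous controllers.
\end{Theorem}

\begin{proof}
We divide time into windows of a fixed length $L$. By Gronwall's inequality, on each window an admissible trajectory is within $O(\eps)$ of the drift orbit with the same starting point.

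1) Since $\dot V(0)=0$, Lemma~\ref{lem:qp} shows that $h$ never increases. This gives safety. A positive lower semicontinuous function is an increasing limit of positive continuous functions. We may therefore choose a continuous $\beta$ with $0<\beta<\us$ and $\int_a^c ds/\beta\le\Theta_1+\eta/2$. Take $L,\kappa$ from Lemma~\ref{lem:avg}.

Since $|\dot V|\le M\eps$, there is $M_1$ such that the second inequality in \eqref{eq:alt} is impossible while $V>M_1\eps$. During this phase $\dot h\le-\eps\sigma+M\eps^2$. For small $\eps$, a window that starts at level $s$ thus lowers $h$ by at least $\eps L(\beta(s)+\kappa/2)$. By uniform continuity of $\beta$, it lowers $\int_a^h ds/\beta$ by at least $\eps L$. The phase ends by time $(\Theta_1+\eta/2)/\eps+L$.

Afterwards $V\le M_1\eps$. The average of $\sigma$ on each full window before arrival is at least $\kappa/2$. Hence $\sigma\ge\kappa/4$ on a fraction of the window that is bounded below independently of $\eps$. At these times, \eqref{eq:alt} gives $-\dot V\ge\min\{\eps\kappa/8,\phi(V)\}$. As $V$ never increases, their total duration is at most
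\[
\int_0^{M_1\eps}\Bigl(\frac{8}{\eps\kappa}+\frac1{\phi(y)}\Bigr)dy\le\frac{8M_1}{\kappa}+\frac2\pi(M_1\eps)^{1/\mu}\,T_{ud}.
\]
The arrival time is therefore at most $(\Theta_1+\eta/2)/\eps+O(1)+O(\eps^{1/\mu})T_{ud}$. For small $\eps$, this is at most $T_{ud}$ whenever $\eps T_{ud}\ge\Theta_1+\eta$.

2) Let a continuous controller meet the deadline $T$. Fix $\eta>0$ and $c'\in(a,c)$, and take the trajectory of Lemma~\ref{lem:trap}. On each window it is within $O(\eps)$ of an orbit in $\Gamma$. The periods of these orbits are bounded. So for large $L$ and then small $\eps$, the integral of $\sigma$ over any window, or initial part of one, that starts at level $s\in[a,b]$ is at most $L(\sigma_\Gamma(s)+\eta/2)$.

Put $W(y)=\int_a^y ds/(\sigma_\Gamma(s)+\eta)$. Since $\dot h\ge-\eps\sigma$, the value $W(h)$ falls by at most $\eps L$ within each window. It reaches zero by time $T$, so $W(c'-R\eps)\le\eps(T+L)$. Take the infimum over $T$, and let $\eps\to0$, $c'\to c$ and $\eta\to0$, in this order.
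\end{proof}

\textbf{A note on comparison to earlier work}: The deadline guarantee in \cite[Theorem~2]{garg} requires $\delta_1^\star\le0$ everywhere. In the present setting this fails at every point outside $S_G$ where $L_gh=0$, since there $\delta_1^\star\ge\phi(V)/V>0$. Theorem~\ref{th:first} replaces it with a condition on the open-loop data.

\subsection{Optimality of the QP}
Call the level $s$ \emph{tight} if $\us(s)$ is the infimum of the averages of $\sigma$ over the hyperbolic closed orbits in $\Sigma_s$.

\begin{Lemma}\label{lem:tight}
The level $s$ is tight if the flow on $\Sigma_s$ is Axiom~A, in particular if it is Anosov or Morse--Smale. For fixed $h$, $g$ and $U$, it is tight for a residual set of $\mathcal C^1$ vector fields $f|_{\Sigma_s}$.
\end{Lemma}
\begin{proof}
An ergodic measure of an Axiom~A flow is carried by a basic set, on which the measures of closed orbits are dense among the invariant measures \cite{sigmund}. These orbits are hyperbolic, which proves the first claim.

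For a vector field $F$ on $\Sigma_s$, let $\beta(F)\in[0,\infty]$ be the infimum of the averages of $\sigma$ over its hyperbolic closed orbits. Such orbits persist, so $\beta$ is upper semicontinuous, and its continuity points form a residual set. Let $F$ be one of them. By the ergodic closing lemma \cite{mane,wen}, every ergodic measure of $F$ is a weak limit of measures on closed orbits of fields $F_i\to F$ in $\mathcal C^1$. A further small perturbation makes these orbits hyperbolic. Applying this to a minimizing ergodic measure gives $\beta(F)=\lim\beta(F_i)\le\us(s)$. The reverse inequality is immediate.
\end{proof}

Call the system \emph{self-similar} if there is a diffeomorphism $\Psi:\Sigma_a\times I\to X$ such that each $\Psi(\cdot,s)$ maps $\Sigma_a$ onto $\Sigma_s$, preserves $\sigma$, and carries $f$ to a positive constant multiple of $f$. Two examples are the following.
\begin{itemize}
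\item \emph{Homogeneous drifts}: $h=\|x\|$, $g$ is constant, and $f(x)=\|x\|^kF(x/\|x\|)$, with $F$ tangent to the unit sphere. The levels are tight for $\mathcal C^1$-generic $F$.
\item \emph{Free motion}: $\nabla_{\dot z}\dot z=\sum_iu_iF_i(z)$ on a compact Riemannian manifold, with $h=\|\dot z\|$. If the sectional curvature is negative, the geodesic flow is Anosov and the levels are tight.
\end{itemize}

\begin{Theorem}\label{th:tight}
Let Assumption~\ref{as:1} hold and let the level $a$ be tight.
\begin{itemize}
\item[1)] If the system is self-similar, then $\eps\Tc(\eps)\to(c-a)/\us(a)$. If $\us(a)>0$, the QP with $V=h-a$ attains this limit. If $\us(a)=0$, no continuous controllers meet deadlines of order $1/\eps$.
\item[2)] In general, if $\us(a)>0$, then $\displaystyle\lim_{c\downarrow a}\ \liminf_{\eps\to0}\ \eps\Tc(\eps)/\Theta_1=1$.
\end{itemize}
\end{Theorem}
\begin{proof}
1) The function $\us$ is constant, and $\Psi$ extends each hyperbolic closed orbit in $\Sigma_a$ to a branch with constant $\sigma_\Gamma$. Apply Theorem~\ref{th:first}.

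2) Lower semicontinuity gives $\Theta_1\le(1+o(1))(c-a)/\us(a)$ as $c\downarrow a$, and Theorem~\ref{th:first} bounds the ratio by one. Given $\eta>0$, choose a hyperbolic closed orbit in $\Sigma_a$ with average less than $\us(a)+\eta$. By the implicit function theorem, it extends to a branch over a neighborhood of some interval $[a,b_1]$, $a<b_1<b$, with the same bound on the averages. For $c<b_1$, apply Lemma~\ref{lem:trap} with $b_1$ in place of $b$. If the trapped trajectory exceeds the level $b_1$ before arrival, it takes time at least $(b_1-c)/(M\eps)$. Otherwise the proof of \eqref{eq:low1} applies. Hence
\[
\liminf_{\eps\to0}\eps\Tc(\eps)\ge\min\Bigl\{\frac{b_1-c}{M},\ \frac{c-a}{\us(a)+\eta}\Bigr\}.
\]
Let $c\downarrow a$ and then $\eta\to0$.
\end{proof}

In case 1) with $\us(a)>0$, the largest level that a continuous controller can include in its FxT-DoA is thus, to leading order, $a+\us(a)\,\eps T_{ud}$, as long as this is below $b$.

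\begin{Remark}
Some hypothesis on the drift is needed. On the cylinder, take $\dot\theta=u_1$ and $\dot h=(2+\cos\theta)u_2$, with $|u_i|\le\eps$. Then $\Theta_1=c-a$. In time $\tau/\eps$, the constant input $(\eps,-\eps)$ lowers $h$ by at least $2\tau-2|\sin(\tau/2)|>\tau$ from every state. Hence $\limsup\eps\Tc(\eps)<\Theta_1$.
\end{Remark}

\subsection{The deadline in the presence of undamped equilibria}
We now let the Jurdjevic--Quinn condition fail.

\begin{Assumption}\label{as:2}
The maps $f,g$ are smooth, and $Z$ is a non-empty finite union of hyperbolic branches of equilibria $\Gamma_j=\{e_j(s)\mid s\in I\}$.
\end{Assumption}

The QP with $V=h-a$ returns $v^\star=0$ on $Z$, so it fails for every deadline. Fix a branch and a level, and write $e=e_j(s)$ and $\mathcal T_s=\ker dh(e)$. Define
\[
A=Df(e)|_{\mathcal T_s},\qquad B=g(e),\qquad C=D(L_gh)^T(e)|_{\mathcal T_s},\qquad G(i\omega)=C(i\omega-A)^{-1}B .
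\]
Both $A$ and $B$ take values in $\mathcal T_s$, and $A$ has no imaginary eigenvalues. For $w:\R\to U$, let $\zeta_w$ be the unique solution of $\dot\zeta=A\zeta+Bw$ that is bounded on $\R$. Set
\[
J(w)=-\int_\R w^TC\zeta_w\,dt,\qquad J_L=\sup\{J(w)\mid w=0\text{ outside }[0,L]\},\qquad\rho_j(s)=\lim_{L\to\infty}\frac{J_L}{L}.
\]
The Green's function of $A$ decays exponentially. Hence there is $M_0>0$, uniform in $s\in[a,b]$, such that
\begin{equation}\label{eq:cross}
\int_\R|w^TC\zeta_{\tilde w}|\,dt+\int_\R|\tilde w^TC\zeta_w|\,dt\le M_0
\end{equation}
whenever $w,\tilde w:\R\to U$ are supported on complementary half-lines.

\begin{Lemma}\label{lem:rho}
The limit $\rho_j(s)\ge0$ exists and is continuous in $s$, and $|J_L-\rho_j(s)L|\le M_0$ on $[a,b]$. It is positive if and only if $G(i\omega)+G(i\omega)^*$ has a negative eigenvalue for some $\omega\in\R$.
\end{Lemma}
\begin{proof}
We have $0\le J_L\le ML$, and \eqref{eq:cross} gives $|J_{L+L'}-J_L-J_{L'}|\le M_0$. Fekete's lemma, applied to $J_L\pm M_0$, gives the limit and the bound. Each $J_L$ is continuous in $s$, so the locally uniform limit $\rho_j$ is too. By Plancherel's theorem,
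\begin{equation}\label{eq:planch}
J(w)=-\frac1{4\pi}\int_\R\hat w^*(G+G^*)\hat w\,d\omega .
\end{equation}
If $G+G^*\succeq0$ for all $\omega$, then $J_L=0$. Otherwise, there is a negative eigenvalue at some $\omega\ne0$. A small sinusoid of this frequency along the corresponding eigenvector makes the mean of $-w^TC\zeta_w$ positive. By \eqref{eq:cross}, its truncations show that $\rho_j(s)>0$.
\end{proof}

Let $\rho=\min_j\rho_j$ and $\Theta_2=\int_a^c ds/\rho(s)$.

\begin{Theorem}\label{th:second}
Under Assumptions~\ref{as:1} and \ref{as:2}, the following hold.
\begin{itemize}
\item[1)] $\displaystyle\liminf_{\eps\to0}\ \eps^2\Tc(\eps)\ge\max_j\int_a^c\frac{ds}{\rho_j(s)}$.
\item[2)] Suppose $\rho>0$ on $[a,c]$, and let $\eta>0$. For every sufficiently large weight $q$ and then every sufficiently small $\eps$, there is a smooth, time-periodic goal function $V=h-a+\sqrt\eps+O(\eps^2)$ for which the QP \eqref{eq:qp} meets the deadline $T_{ud}$ whenever $\eps^2T_{ud}\ge\Theta_2+\eta$. If each $\rho_j(s)$ is attained by a constant input that depends smoothly on $s$, then $V$ can be taken time-invariant.
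\end{itemize}
In particular, if $\rho=\rho_j>0$ on $[a,c]$ for some $j$, then $\eps^2\Tc(\eps)\to\Theta_2$.
\end{Theorem}

The proof is in Appendix~\ref{app:second}. The correction term makes the QP hold the trapped trajectory at a distance of order $\eps$ from the branch, where the inputs act on $h$.

\section{Case Study: Detumbling a Rigid Body}\label{sec:case}
Let $x$ be the angular momentum of a rigid body with principal moments $I_1<I_2<I_3$. With $k_1=1/I_2-1/I_3$ and $k_3=1/I_1-1/I_2$, Euler's equations are
\begin{equation}\label{eq:euler}
\dot x_1=-k_1x_2x_3+u_1,\qquad\dot x_2=(k_1+k_3)x_1x_3+\vartheta u_2,\qquad\dot x_3=-k_3x_1x_2+u_3 .
\end{equation}
Here $|u_i|\le\eps$, and $\vartheta\in[0,1]$ is the strength of the actuator on the intermediate axis. Take $h=\|x\|$ and $0<a<c<b$. The steady rotations $(0,\pm s,0)$ form two hyperbolic branches, with eigenvalues $\pm\lambda$, $\lambda=s\sqrt{k_1k_3}$.

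For $\vartheta>0$, we have $\sigma=(|x_1|+\vartheta|x_2|+|x_3|)/\|x\|\ge\vartheta$, with equality on these branches. By Theorem~\ref{th:first}, $\eps\Tc(\eps)\to(c-a)/\vartheta$, and the QP with $V=h-a$ is asymptotically optimal. For $\vartheta=0$ the origin is still smoothly stabilizable \cite{brockett}, but continuity changes the order of the deadline.

\begin{Theorem}\label{th:body}
For \eqref{eq:euler} with $\vartheta=0$, the time $T_{\min}(\eps)$ is of exact order $1/\eps$, whereas
\[
\lim_{\eps\to0}\ \eps^2\Tc(\eps)=\frac{k_1k_3}{k_1+k_3}\,\frac{c^3-a^3}{3}.
\]
QPs with time-invariant goal functions attain this limit in the sense of Theorem~\ref{th:second}.
\end{Theorem}
\begin{proof}
The set $Z=\{x_1=x_3=0\}$ consists of the two branches. At $(0,\pm s,0)$, the matrices $B$ and $sC$ are the identity, and
\[A=\mp s\begin{bmatrix}0&k_1\\k_3&0\end{bmatrix},\qquad
G+G^*=\pm\frac{k_1+k_3}{\omega^2+\lambda^2}\begin{bmatrix}0&1\\1&0\end{bmatrix}.
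\]
By \eqref{eq:planch},
\[
J(w)=\mp(k_1+k_3)\iint w_1(t)\,w_3(t')\,\frac{e^{-\lambda|t-t'|}}{2\lambda}\,dt\,dt' .
\]
The kernel is positive, so the constant input $w=(1,\mp1)$ is optimal. Thus both branches have $\rho_j(s)=(k_1+k_3)/(k_1k_3s^2)$, and Theorem~\ref{th:second} gives the limit.

The lower bound on $T_{\min}$ follows from $|\dot h|\le\sqrt2\,\eps$. For the upper bound, put $y_\pm=\sqrt{k_3}\,x_1\mp\sqrt{k_1}\,x_3$. Then $\dot y_\pm=\pm\sqrt{k_1k_3}\,x_2y_\pm+v_\pm$, and all values $|v_\pm|\le k_0\eps$ are available, where $k_0=\min\{\sqrt{k_1},\sqrt{k_3}\}$. The drift conserves $Q=y_+y_-=k_3x_1^2-k_1x_3^2$. Fix $Q_0>0$ with $\sqrt{2Q_0}/k_0<\min\{a,b-c\}$.

First, steer $|Q|$ to $Q_0$. If $|Q|>Q_0$, apply $(u_1,u_3)=-(\eps/b)(x_1,x_3)$. Then $h$ does not increase and $\dot Q=-2\eps Q/b$, so this takes time $O(1/\eps)$. If $|Q|<Q_0$, apply constant $v_\pm$ of size $k_0\eps$ with the signs of $y_\pm(0)$, choosing either sign when $y_\pm(0)=0$. For $t>0$, we have $Q\ne0$ and
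$\frac{d}{dt}|Q|=k_0\eps(|y_+|+|y_-|)\ge2k_0\eps\sqrt{|Q|}$.
This takes time at most $\sqrt{Q_0}/(k_0\eps)$, during which $h$ stays below $b$.

Then apply $(u_1,u_3)=-\eps\kappa\,x_1x_3\,(k_1x_3,\,k_3x_1)$, with a fixed $\kappa>0$ small enough for admissibility. It keeps $Q$ constant and gives $h\dot h=-\eps\kappa(k_1+k_3)x_1^2x_3^2$. A drift orbit with $|Q|=Q_0$ and $x_1x_3\equiv0$ is an equilibrium on the first or third axis, with $h\le\sqrt{Q_0}/k_0<a$. By compactness, the integral of $x_1^2x_3^2$ over drift orbit segments of some fixed length in $\{|Q|=Q_0,\ a\le h\le b\}$ has a positive lower bound. Each window of this length lowers $h$ by at least $\eps/M$, so the goal is reached in time $O(1/\eps)$.
\end{proof}

\begin{Remark}
The gap can be any power of $\eps$. For even $k\ge2$, consider
\[
\dot y_+=zy_++u_1,\qquad\dot y_-=-zy_-+u_2,\qquad\dot z=y_-^k-y_+^k,\qquad h=\tfrac12z^2+\tfrac1k(y_+^k+y_-^k).
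\]
The trajectory that Lemma~\ref{lem:trap} traps near the $z$-axis has $|\dot h|\le M\eps^k$, so $\Tc(\eps)\ge\eps^{-k}/M$. The strategy above, with $Q=y_+y_-$ and last input $-\eps\kappa(y_+^k-y_-^k)(y_+,-y_-)$, still gives $T_{\min}(\eps)=O(1/\eps)$.
\end{Remark}

\section{Conclusions}\label{sec:end}
We bounded the shortest deadline of continuous controllers for weakly actuated lossless systems in terms of the slow orbits of the drift, including unstable ones. Under the stated hyperbolicity conditions the bounds match, and a fixed-time QP attains them. A shorter deadline then requires giving up continuity, which for the rigid body gains a factor of order $1/\eps$.

The results are asymptotic in the input bound and concern the worst initial state. The states that are slow may occupy little volume. We have not determined the exact deadline when the slowest orbit changes from one branch to another as the level varies, or when the safe and goal sets involve several conserved functions.

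\appendix
\section{Proof of Lemma~\ref{lem:trap}}\label{app:trap}
Choose a smooth $\chi:I\to[0,1]$ with compact support that equals one near $[a,b]$, and multiply every input by $\chi(h(x))$. The resulting trajectories are admissible, stay in a fixed compact set, and are unchanged while $\chi=1$. All estimates below are uniform on this compact set.

\emph{One-step estimate.} Let $\Pi^\pm_p$ be the projections onto $E^\pm_p$ given by the splitting at $p\in\Gamma$. For $x$ near $\Gamma$, put
\[
\xi^\pm(x)=\Pi^\pm_{P(x)}\bigl(x-P(x)\bigr),\qquad d(x)=\max\{\|\xi^-(x)\|,\|\xi^+(x)\|\}.
\]
Up to a relative error $o(1)$, the vector $x-P(x)$ lies in $\ker DP$, which is a complement of $T\Gamma$. Hence $d(x)$, $\|x-P(x)\|$ and the distance from $x$ to $\Gamma$ are comparable.

Choose a time $N$ such that $D\Phi_N$ contracts $E^-$ and expands $E^+$ by a factor of at least $5$. Let $x'$ be the state of an admissible trajectory a time $N$ after $x$. Write $p=P(x)$, $p'=P(x')$ and $d=d(x)$. Then
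\[
x'=\Phi_N(p)+D\Phi_N(p)(x-p)+o(d)+O(\eps),\qquad\|p'-\Phi_N(p)\|=O(d+\eps).
\]
As $\Gamma$ is $\mathcal C^1$, the chord $p'-\Phi_N(p)$ lies in $T_{p'}\Gamma$ up to $o(d+\eps)$. The splitting is continuous and invariant. Therefore, for small $d$ and $\eps$, the maps $\Lambda^\pm=\Pi^\pm_{p'}D\Phi_N(p)|_{E^\pm_p}$ satisfy
\begin{equation}\label{eq:step}
\|\xi^\pm(x')-\Lambda^\pm\xi^\pm(x)\|\le\frac d8+M_2\eps,\qquad\|\Lambda^-y\|\le\frac{\|y\|}4,\qquad\|\Lambda^+y\|\ge4\|y\|,
\end{equation}
for some constant $M_2$. At intermediate times, the distance to $\Gamma$ is $O(d+\eps)$.

\emph{Part 2).} Let $d_k$ be the value of $d$ at time $t_1+kN$. If $d_k$ is the size of the stable component, apply \eqref{eq:step} to the preceding step. Otherwise apply it to the following step. In both cases,
$d_k\le\frac12\max\{d_{k-1},d_{k+1}\}+M_2\eps$.
Iterating gives $d_k\le2^{-i}M\delta_0+2M_2\eps$ whenever there are $i$ steps on each side of $k$. Take $i$ of order $\log(1/\eps)$.

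\emph{Part 1) for plans.} Extend the inputs by zero after time $T$. Put $\delta=8M_2\eps$, so that the error in \eqref{eq:step} is at most $\delta/4$ when $d\le\delta$. Choose $p_0\in\Gamma\cap\Sigma_{c'}$, and let $\Omega_{-1}$ be the open ball of radius $2\delta$ in $E^+_{p_0}$. For $v$ in its closure, $p_0+v\in D_c$. Let $x_k(v)$ be the state at time $kN$ when the plan is started at $p_0+v$. It is continuous in $v$, and $\xi^-(x_0(v))=o(\delta)$. By \eqref{eq:step}, $d(x_k)\le\delta$ implies $\|\xi^-(x_{k+1})\|\le\delta/2$. If $E^+=0$, the trajectory from $p_0$ is therefore trapped.

Otherwise, put $y_k(v)=\xi^+(x_k(v))$ and $\Omega_k=\{v\in\Omega_{k-1}\mid\|y_k(v)\|<\delta\}$. The map $y_k$ is a section of the vector bundle with fibers $E^+_{P(x_k(v))}$, whose rank equals the dimension of $\Omega_k$. Such a section, if it has no zeros on the boundary, has an \emph{index}: the number modulo~$2$ of zeros of a generic approximation \cite[Chapter~5]{hirsch}. The index is unchanged by homotopies without boundary zeros, by bundle isomorphisms, and by removing closed sets without zeros. We claim that, for all $k\ge0$,
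\[
d(x_k)\le\delta\ \text{ on }\overline{\Omega}_k,\qquad\|y_k\|=\delta\ \text{ on }\partial\Omega_k,\qquad y_k\text{ has index $1$ on }\Omega_k .
\]

For $k=0$, we have $y_0(v)=\Pi^+_{P(p_0+v)}v+o(\delta)$. The first term is the image of $v$ under an isomorphism close to the identity. Thus $y_0$ has index $1$ on $\Omega_{-1}$, and $\|y_0\|>\delta$ on $\partial\Omega_{-1}$. The claim follows on restricting to $\Omega_0$.

Assume the claim for $k$. Then $y_{k+1}$ is defined and continuous on $\overline\Omega_k$. On $\partial\Omega_k$, \eqref{eq:step} gives $\|\Lambda^+y_k\|\ge4\delta$ and $\|y_{k+1}-\Lambda^+y_k\|\le\delta/4$. So the linear homotopy from $y_{k+1}$ to $\Lambda^+y_k$ has no boundary zeros. Since $\Lambda^+$ is a bundle isomorphism, $y_{k+1}$ has index $1$ on $\Omega_k$. Also $\|y_{k+1}\|>\delta$ on $\partial\Omega_k$. Hence $\overline\Omega_{k+1}\subset\Omega_k$ and $\|y_{k+1}\|=\delta$ on $\partial\Omega_{k+1}$, and restricting to $\Omega_{k+1}$ proves the claim for $k+1$.

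In particular, $\Omega_k$ is non-empty. For $kN\ge T$, any of its points gives the required trajectory, with $R$ independent of $T$ and of the plan.

\emph{Part 1) for feedback.} The map $\mathcal K$ is upper semicontinuous, with non-empty compact convex values. By Cellina's approximate selection theorem \cite[Section~1.12]{ac}, there are locally Lipschitz maps $k_i(t,x)\in\eps U$ whose graphs lie within distance $1/i$ of the graph of $\mathcal K$. Each $k_i$ generates a plan for the cut-off system, and hence a trapped trajectory. Along a subsequence, these trajectories converge uniformly and their inputs converge weakly to some $u$. By the convergence theorem \cite[Section~1.4]{ac}, $u(t)\in\mathcal K(t,x(t))$ almost everywhere. The limit is the required trajectory. \qed

\section{Proof of Theorem~\ref{th:second}}\label{app:second}
Near the branch $\Gamma_j$, put $\zeta=(x-e_j(h(x)))/\eps$ and write the input as $\eps v$, with $v\in U$. Take $R$ and $\delta_0$ from Lemma~\ref{lem:trap} for all branches, with $\delta_0$ so small that the $\delta_0$-neighborhoods of the branches are disjoint over $[a,b]$. Where $\|\zeta\|\le2R$, the vector $\zeta$ is within $O(\eps)$ of $\mathcal T_s$, $s=h(x)$. Taylor expansion gives
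\begin{equation}\label{eq:taylor}
\dot h=\eps^2\bigl(v^TC\zeta+O(\eps)\bigr),\qquad\dot\zeta=A\zeta+Bv+O(\eps),
\end{equation}
where $A$ and $C$ are applied to the orthogonal projection of $\zeta$ onto $\mathcal T_s$.

\emph{Part 1).} Let a continuous controller meet the deadline $T$, and take its trajectory trapped near $\Gamma_j$, with $\|\zeta\|\le R$. Consider a window of length $L$, written as $[0,L]$, that starts at level $s$. On it $h$ changes by $O(\eps^2)$, so \eqref{eq:taylor} holds with the coefficients frozen at $s$. Extend $v$ by zero outside the window. The difference between the projection of $\zeta$ and $\zeta_v$ solves $\dot z=Az+O(\eps)$, and is bounded independently of $L$. By hyperbolicity,
\[
\|z(t)\|\le M\bigl(e^{-\lambda t}+e^{-\lambda(L-t)}\bigr)+O(\eps),
\]
with $M,\lambda>0$ independent of $L$. For small $\eps$, the decrease of $h$ over the window is thus at most $\eps^2(J(v)+M)\le\eps^2(\rho_j(s)L+M_0+M)$.

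Given $\eta>0$, choose $L$ with $(M_0+M)/L\le\eta/2$, and put $W(y)=\int_a^y ds/(\rho_j(s)+\eta)$. Then $W(h)$ falls by at most $\eps^2L$ in each full window, and by $O(\eps^2)$ in the last partial one. Hence $W(c'-R\eps)\le\eps^2T+O(\eps^2)$. Let $\eps\to0$, $c'\to c$ and $\eta\to0$.

\emph{Part 2).} Fix $\eta'>0$ with $4\eta'<\min_{[a,c]}\rho$ and $\int_a^c ds/(\rho-4\eta')\le\Theta_2+\eta/2$.

\emph{Step 1: periodic inputs.} For each branch, we construct a smooth $w(t,s)\in U$, periodic in $t$, such that the mean of $-w^TC\zeta_w$ is at least $\rho_j(s)-\eta'$ for all $s\in[a,b]$.

Choose $L$ with $4M_0/L\le\eta'/2$. By Lemma~\ref{lem:rho}, for each $s$ there is a smooth input with compact support in $(0,L)$ and $J>\rho_j(s)L-2M_0$. This inequality persists for nearby $s$. So there are a finite grid $s_i$ and inputs $w^i$ such that $w^i$ satisfies it on $[s_{i-1},s_{i+1}]$. Let one period consist of $K$ blocks of length $L$, all equal to $w^i$ when $s=s_i$. As $s$ moves from $s_i$ to $s_{i+1}$, change $w^i$ into $w^{i+1}$ by smooth convex interpolation, one block after another.

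For each $s$, at most one block is in transition, and it contributes at least $-ML$ to the integral of $-w^TC\zeta_w$. By \eqref{eq:cross}, every other block contributes at least $\rho_j(s)L-4M_0$. A large $K$ gives the required mean, and $L$ and $K$ can be taken the same for all branches. If constant inputs are optimal, use them instead.

\emph{Step 2: the goal function.} Let $\ell(t,s)\in\mathcal T_s$ be the unique periodic solution of $\partial_t\ell=-A^T\ell-C^Tw$. It is smooth, and is independent of $t$ if $w$ is. Since
$\partial_t(\ell^T\zeta_w)=\ell^TBw-w^TC\zeta_w$,
the mean of $\ell^TBw$ is at most $-(\rho_j(s)-\eta')$. Let $\theta$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. With the index $j$ restored, define
\[
V=h-a+\sqrt\eps+\eps^2\sum_j\theta\bigl(\|\zeta_j\|/R\bigr)\,\ell_j(t,h)^T\zeta_j .
\]

We work where $a\le h\le(b+c)/2$. There $V\ge\sqrt\eps/2$, while $|\dot V|=O(\eps)$. So for fixed $q$ and small $\eps$, the first inequality in \eqref{eq:alt} holds. Choose $q$ so that its error term is at most $\eta'\eps^2$. In the tubes $\|\zeta_j\|\le2R$, \eqref{eq:taylor} gives $\dot V=O(\eps^2)$ and $\sigma=O(\eps)$. Outside them, $V-h$ is constant. Thus, in closed loop,
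\begin{equation}\label{eq:a}
\dot V\le-\eps\sigma(x)+M\eps^2 .
\end{equation}
Where $\|\zeta\|\le R$, \eqref{eq:taylor} and the equation for $\ell$ give
$\dot V(\eps v)=\eps^2\bigl((v-w)^TC\zeta+\ell^TBv+O(\eps)\bigr)$.
Comparing with $v=w$, we obtain in closed loop
\begin{equation}\label{eq:b}
\dot V\le\eps^2\bigl(\ell^TBw+\eta'+O(\eps)\bigr)\qquad\text{where }\|\zeta\|\le R .
\end{equation}

\emph{Step 3: descent.} By the definition of $Z$ and compactness, there are $N_1,\kappa>0$ such that $\int_{-N_1}^{N_1}\sigma(\Phi_tx)\,dt\ge2\kappa$ whenever $a\le h(x)\le b$ and $x$ is at distance at least $\delta_0$ from $Z$. Divide time into windows of length $\tau=\eps^{-1/2}$. On each of them $h$ varies by $O(\sqrt\eps)$. Consider a full window before arrival that starts at level $s$, and call it \emph{trimmed} after a time $N_1$ is removed from each end.

Suppose that the state is at distance at least $\delta_0$ from $Z$ at some time in the trimmed window. Then the integral of $\sigma$ over the window is at least $\kappa$. By \eqref{eq:a}, $V$ falls by at least $\kappa\eps-M\eps^{3/2}$.

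Otherwise, the state stays within $\delta_0$ of a single branch on the trimmed window. By part 2) of Lemma~\ref{lem:trap}, $\|\zeta\|\le R$ except on two end intervals of length $O(\log(1/\eps))$. Use \eqref{eq:a} on these intervals and \eqref{eq:b} between them. Since $\ell^TBw$ is periodic in $t$ and continuous in $s$, the function $V$ falls by at least $\eps^2\tau(\rho(s)-2\eta'-o(1))$.

In both cases, for small $\eps$, $V$ falls by at least $\eps^2\tau(\rho(s)-3\eta')>0$. By \eqref{eq:a}, it rises by at most $M\eps^{3/2}$ within a window. By induction $h\le c+O(\eps^{3/2})$, so the trajectory is safe and stays in the region where the estimates hold. Finally, put $y=V+a-\sqrt\eps=h+O(\eps^2)$. Each full window lowers $\int_a^y ds/(\rho-4\eta')$ by at least $\eps^2\tau$. The goal is therefore reached by time $(\Theta_2+\eta/2+o(1))/\eps^2$, which is at most $T_{ud}$ for small $\eps$. \qed

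\end{document}
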